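# Scaling and Acyclicity: Which Tensor Formats Admit Condition-Free Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD) estimates a low-rank Tucker tensor at a linear rate that does not depend on its condition number $\kappa$. The same preconditioner is available in every format obtained by applying free factor matrices to a fixed core, a class that includes CP, tensor trains and tensor rings. We determine exactly which cores retain the guarantee, for every order and every size. If the core is, after a change of bases, that of a tensor network without cycles, then ScaledGD converges locally at a rate free of $\kappa$. For every other core there are targets on which it needs $\Omega(\kappa^2)$ iterations to halve the error, from arbitrarily close initializations. The same bound holds for every stationary block-diagonal preconditioner and for alternating least squares. No format has an intermediate complexity, and the exponent $2$ is sharp. The proof shows that fast convergence forces all symmetries of restrictions of the core to lift to the core itself, and then analyzes this property through root systems.

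## 1 Introduction

Factored representations make it possible to estimate a large tensor by working only with small matrices. Their main drawback is that gradient descent on the factors slows down when the tensor is ill-conditioned. This paper asks when preconditioning each factor separately can remove the slowdown.

### 1.1 Multilinear tensor formats

Fix a core $\mathcal C\in\mathbb R^{r_1\times\cdots\times r_d}$ with $d\ge2$. Its *format* consists of the tensors
$$\mathcal X(F)=(U_1,\dots,U_d)\cdot\mathcal C,\qquad F=(U_1,\dots,U_d),\quad U_k\in\mathbb R^{n_k\times r_k},$$
where $U_k$ is applied along mode $k$. Given linear measurements of a target $\mathcal X_\star=\mathcal X(F_\star)$, we minimize
$$\mathcal L(F)=\tfrac12\|\mathcal A(\mathcal X(F)-\mathcal X_\star)\|^2 .$$

**Motivating examples.**

- *CP decomposition.* The core is diagonal.
- *Tensor networks.* The core places an identity matrix on each edge of a graph, and $U_k$ is the tensor at vertex $k$. Paths give tensor trains, cycles give tensor rings, and grids give PEPS.
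- *Tucker decomposition.* This is the network on a star. The center has $n_k=1$, and its single row is the learned Tucker core.

### 1.2 Does scaling work in every format?

The mode-$k$ matricization factors as $\mathcal M_k(\mathcal X(F))=U_k\breve U_k^\top$, where $\breve U_k=(\bigotimes_{j\ne k}U_j)\mathcal M_k(\mathcal C)^\top$. ScaledGD performs the simultaneous updates
$$U_k\leftarrow U_k-\eta\,\nabla_{U_k}\mathcal L(F)\,(\breve U_k^\top\breve U_k)^{-1},\qquad k=1,\dots,d. \tag{1}$$
For the Tucker format, this is the algorithm of Tong, Ma, Prater-Bennette, Tripp and Chi [TMP+22]. They replace the $\kappa^2\log(1/\varepsilon)$ iteration bound of regularized gradient descent by $\log(1/\varepsilon)$, and they suggest trying preconditioning in other decompositions. Since (1) makes sense for any core, we ask:

> *For which cores does ScaledGD converge at a rate independent of the target, and how much is lost for the others?*

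### 1.3 A dichotomy

The answer has only two cases.

| Core | Worst-case number of iterations to halve the error |
|---|---|
| Forest (Tucker, tensor train, hierarchical Tucker) | at most $d+1$ for ScaledGD |
| Any other core, with $n_k\ge r_k$ | $\Omega(\kappa^2)$ for every stationary block preconditioner and for alternating least squares |

The second row is our main result. It makes no genericity or network assumption on the core, and it is tight for one $2\times2\times2$ core. Thus the rate obtained in [TMP+22] characterizes acyclic networks among all cores.

### 1.4 Additional related works

**Preconditioned factorization.** ScaledGD was analyzed for matrices in [TMC21] and for Tucker tensors in [TMP+22]. Related Riemannian preconditioners appear in [KM16]. Wu [Wu25] treats the t-product, where the third mode has no free factor. Qin, Wakin and Zhu [QWZ25] analyze factored methods for the Tucker, tensor train and orthogonal CP formats. These works prove upper bounds for particular formats.

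**Trees and subspace correction.** Our positive result is included to complete the dichotomy. It adapts the known tangent space splittings and curvature bounds of tree formats [LRSV13, LOV15]. Describing block methods by sums and products of projections is classical [Xu92]; for its use in tensor formats, see [Usc12, ORU18]. The near-optimality of block Jacobi among block-diagonal scalings goes back to [Dem83].

**Ill-behaved formats.** Slow convergence in CP is well documented [MB94], as is its ill-conditioning [Van16]. CP and networks with cycles can fail to be closed [dSL08, LQY12, BLF21]. These results concern specified families, and to our knowledge there is no earlier converse covering arbitrary cores. The symmetry algebra of a network core is computed in [BDG21]. We go in the opposite direction and recover the network from a property of the symmetry algebra.

### 1.5 Notation

Norms of tensors are Frobenius norms. We write $A_k\mathcal X$ for the matrix $A_k$ applied along mode $k$. As in [TMP+22],
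$$\kappa(\mathcal X)=\frac{\max_k\sigma_{\max}(\mathcal M_k(\mathcal X))}{\min_k\sigma_{\min}(\mathcal M_k(\mathcal X))},$$
where $\sigma_{\min}$ is the smallest nonzero singular value. The Kronecker product $\mathcal C\boxtimes\mathcal C'$ of two order-$d$ tensors is their outer product with corresponding modes merged. Unspecified constants depend only on $\mathcal C$.

## 2 Main Results

### 2.1 Models and assumptions

We assume that $\mathcal C$ is *concise*, meaning $\operatorname{rank}\mathcal M_k(\mathcal C)=r_k$ for all $k$. Otherwise the core can be compressed without changing the format. Two cores are *isomorphic* if they differ by invertible matrices along the modes. Isomorphic cores have the same format, and (1) produces the same tensors in both. We call $F$ *injective* if every $U_k$ has full column rank.

**Definition 1 (Forest core).** A *bond* of size $\rho$ between modes $j$ and $k$ is the matrix $I_\rho$, viewed as an order-$d$ tensor whose other modes have dimension one. A *forest core* is a core isomorphic to a Kronecker product of bonds whose edges form an acyclic graph on $\{1,\dots,d\}$.

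In a product of bonds, the total bond size between $j$ and $k$ satisfies $\rho_{jk}^2=r_jr_k/\operatorname{rank}\mathcal M_{\{j,k\}}(\mathcal C)$. The graph is therefore an isomorphism invariant. In particular, rings and grids with bonds of size at least two are not forests. Neither is the CP core with $d\ge3$ and rank at least two, for which this formula gives a complete graph.

**Definition 2 (Block methods and halving time).** A *block method* iterates
$$U_k\leftarrow U_k-\mathcal D_k(F)[\nabla_{U_k}\mathcal L(F)],\qquad k=1,\dots,d,$$
where each $\mathcal D_k(F)$ is a self-adjoint positive semidefinite operator on $\mathbb R^{n_k\times r_k}$, continuous at $F_\star$. The *halving time* of an iteration is the least $t$ such that
$$\|\mathcal X(F_t)-\mathcal X_\star\|\le\tfrac12\|\mathcal X(F_0)-\mathcal X_\star\|$$
for all $F_0$ in some neighborhood of $F_\star$. It is infinite if there is no such $t$. For alternating least squares (ALS), an iteration is one sweep through the factors.

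Block methods include gradient descent and ScaledGD, with any damping and with separate step sizes for the factors. The operators $\mathcal D_k$ may be tuned using $F_\star$ and $\mathcal A$.

### 2.2 ScaledGD for forests

Complete the forest to a tree using bonds of size one. Let $\rho_e$ be the size of edge $e$, and let $\mathcal M_e$ be the matricization along the cut that $e$ defines.

**Theorem 1 (Forests).** *Let $\mathcal C$ be a forest core and let $n_1,\dots,n_d$ be arbitrary. Suppose that $\sigma:=\min_e\sigma_{\rho_e}(\mathcal M_e(\mathcal X_\star))>0$, and that*
$$\big|\|\mathcal AZ\|^2-\|Z\|^2\big|\le\frac{\|Z\|^2}{40d}\qquad\text{whenever }\operatorname{rank}\mathcal M_e(Z)\le3\rho_e\text{ for all }e.$$
*If $\|\mathcal X(F_0)-\mathcal X_\star\|\le\sigma/(40d)$ and $0<\eta\le2/(d+1)$, then ScaledGD satisfies*
$$\|\mathcal X(F_t)-\mathcal X_\star\|\le(1-\eta/2)^t\|\mathcal X(F_0)-\mathcal X_\star\|\qquad\text{for all }t.$$

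The condition $\sigma>0$ holds whenever $F_\star$ is injective. With $\eta=2/(d+1)$, the halving time is at most $d+1$. The three-way Tucker format has $d=4$, which gives the step size $2/5$ of [TMP+22].

### 2.3 A lower bound for all other formats

**Theorem 2 (All other cores).** *Let $\mathcal C$ be a concise core that is not a forest core, and let $n_k\ge r_k$ for all $k$. There are $c,\kappa_0>0$, depending only on $\mathcal C$, such that for every $\kappa\ge\kappa_0$ some injective $F_\star$ with $\kappa(\mathcal X_\star)\le\kappa$ has the following property. For every $\mathcal A$ satisfying*
$$\tfrac12\|Z\|^2\le\|\mathcal AZ\|^2\le\tfrac32\|Z\|^2\qquad\text{whenever }\operatorname{rank}\mathcal M_k(Z)\le2r_k\text{ for all }k, \tag{2}$$
*every block method has halving time at least $c\kappa^2$, and so does ALS.*

Condition (2) is the tensor restricted isometry property. It includes full observation, so more measurements do not help.

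For three-way tensors, the dichotomy depends only on the dimensions.

**Corollary 3.** *A concise $r_1\times r_2\times r_3$ core is a forest core if and only if one $r_k$ is the product of the other two. Theorem 2 applies to every concise core of every other size.*

Indeed, a tree on three vertices is a path, whose middle dimension is the product of the outer two. Conversely, in that case the middle matricization is invertible, and a change of basis turns it into the identity.

Consequently, the core update in [TMP+22] is needed even when the core is known exactly. Outside these special sizes, freezing the core brings back the factor $\kappa^2$ in the worst case, whichever core it is.

**Proposition 4 (Sharpness).** *Let $\mathcal C=e_{100}+e_{010}+e_{001}\in\mathbb R^{2\times2\times2}$, and let $\mathcal A$ be the identity. At every injective $F_\star$, ScaledGD with $\eta=1/3$ has halving time at most $\lceil27\kappa(\mathcal X_\star)^2\rceil$.*

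## 3 Analysis

**A key spectral gap.** Let
$$T_k=\{Z:\ \mathcal M_k(Z)=\Delta\breve U_k^\top\text{ for some }\Delta\}$$
be the space of changes obtainable by moving $U_k$ alone, and let $\Pi_k$ be its orthogonal projector. Put
$$T=\sum_kT_k,\qquad H=\sum_k\Pi_k,\qquad\lambda(F)=\lambda_{\min}(H|_T).$$
Under full observation, one step of ScaledGD multiplies the error by $I-\eta H$ to first order. The gap $\lambda$ also controls the other methods.

**Lemma 1 (The gap determines the speed).** *Let $F_\star$ be injective and $\lambda=\lambda(F_\star)$. Under (2), every block method and ALS have halving time at least $1/(200\lambda)$. If $\mathcal A$ is the identity, ScaledGD with $\eta=1/d$ has halving time at most $\lceil d/\lambda\rceil$.*

### 3.1 A warm-up case: CP of rank two

Let $w_\pm=(1,\pm\epsilon)$ with $0<\epsilon<1$, and consider
$$\mathcal X_\star=e_1\otimes e_1\otimes w_++e_2\otimes e_2\otimes w_- .$$
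Its condition number is $\kappa=1/\epsilon$. The plane $e_1\otimes e_2\otimes\mathbb R^2$ is invariant under all three projectors. On it, $\Pi_1$ projects onto $w_-$, $\Pi_2$ projects onto $w_+$, and $\Pi_3=0$. Hence $H$ has the eigenvalue
$$\frac{2\epsilon^2}{1+\epsilon^2}=\frac{2}{1+\kappa^2}.$$

At $\epsilon=0$, the target is a matrix. Any change of basis in its first mode can then be undone in the second. The CP core does not have all these symmetries, so for $\epsilon>0$ some of them become slow directions. We turn this observation into a general test.

### 3.2 Proof outline for Theorem 2

The *symmetry algebra* of a tensor $\mathcal C$ is the Lie algebra
$$\mathfrak g(\mathcal C)=\Big\{(A_1,\dots,A_d):\ \sum_kA_k\mathcal C=0\Big\}.$$
A *restriction* of $\mathcal C$ is a tensor $\pi\mathcal C=(\pi_1,\dots,\pi_d)\cdot\mathcal C$, where the $\pi_k$ are arbitrary linear maps.

**Definition 3 (Lifting property).** The core $\mathcal C$ has the *lifting property* if, for every $\pi$ and every $B\in\mathfrak g(\pi\mathcal C)$, there is $A\in\mathfrak g(\mathcal C)$ such that
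$$\pi(A_k\mathcal C)=B_k(\pi\mathcal C)\qquad\text{for each }k.$$

Call $\mathcal C$ *slow* if, for all small $\epsilon>0$, there is an injective $F$ of some size with
$$\kappa(\mathcal X(F))=O(1/\epsilon),\qquad\lambda(F)=O(\epsilon^2).$$

**Lemma 2 (Failure of lifting).** *A concise core without the lifting property is slow.*

The cores that pass this test are very rigid. A *determinant core* is the tensor of the multilinear form $\det(x_1,\dots,x_m)$ on $\mathbb R^m$, with $m\ge3$, placed on $m$ of the $d$ modes. Its other modes have dimension one.

**Lemma 3 (Classification).** *A concise core with the lifting property is isomorphic to a Kronecker product of bonds and determinant cores. If no determinant occurs, it is a forest core.*

Determinants need a separate construction.

**Lemma 4 (Determinants).** *The Kronecker product of a determinant core with any concise core is slow.*

By Lemmas 2–4, every concise core other than a forest core is slow. Take $\epsilon$ to be a sufficiently large constant times $1/\kappa$. Appendix A.1 shows that the resulting $F$ can be resized to any $n_k\ge r_k$. Lemma 1 then proves Theorem 2.

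Lemma 1 is proved in Appendix A, Theorem 1 in Appendix B, Lemmas 2 and 4 in Appendix C, and Lemma 3 in Appendix D.

## 4 An Exactly Solvable Example

We prove Proposition 4. By QR factorization of the factors and Appendix A.1, we may assume that
$$\mathcal X_\star=a\,e_{000}+b_1e_{100}+b_2e_{010}+b_3e_{001},\qquad\|\mathcal X_\star\|=1,\quad|b_1|\ge|b_2|\ge|b_3|>0.$$
Define
$$w_1=b_2e_{110}+b_3e_{101},\qquad w_2=b_1e_{110}+b_3e_{011},\qquad w_3=b_1e_{101}+b_2e_{011}.$$
Then $T_1=\operatorname{span}(e_{000},\,e_{100},\,b_2e_{010}+b_3e_{001},\,w_1)$, and $T_2,T_3$ are analogous. Thus $H$ preserves the number of ones in the index. It dominates the identity when this number is zero or one, and it vanishes on $e_{111}$.

On the remaining three coordinates, $H=\sum_kw_kw_k^\top/\|w_k\|^2$. This block has trace $3$ and determinant
$$\frac{4b_1^2b_2^2b_3^2}{(b_2^2+b_3^2)(b_1^2+b_3^2)(b_1^2+b_2^2)}\ge\frac{b_3^2}{2b_1^2}\ge\frac{b_3^2}{2}.$$
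Its two largest eigenvalues have product at most $9/4$, so $\lambda\ge2b_3^2/9$.

The matrix $\mathcal M_3(\mathcal X_\star)$ has rank two and a row of norm $|b_3|$. Its largest singular value is at least $1/\sqrt2$. Hence $\kappa^{-2}\le2b_3^2$, and $\lambda\ge1/(9\kappa^2)$. Lemma 1 finishes the proof. ∎

## 5 Discussions

Preconditioning one factor at a time removes the dependence on the target exactly for forest cores. Three questions lie outside our results.

- *Small modes.* Theorem 2 assumes $n_k\ge r_k$. It does not classify formats restricted to smaller modes, such as Tucker models whose learned core obeys linear constraints.
- *Restricted targets.* The lower bound is a worst-case statement. It leaves room for condition-free rates on subfamilies, for instance CP tensors with nearly orthogonal components.
- *Other algorithms.* Momentum, varying step sizes and preconditioners that couple different factors are not covered. It would be useful to know how little coupling suffices for a given core.

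## References

- [BDG21] A. Bernardi, C. De Lazzari, F. Gesmundo. Dimension of tensor network varieties. arXiv:2101.03148.
- [BLF21] T. Barthel, J. Lu, G. Friesecke. On the closedness and geometry of tensor network state sets. arXiv:2108.00031.
- [Bou] N. Bourbaki. *Lie Groups and Lie Algebras*, Chapters I, VI and VIII. Springer.
- [Dem83] J. Demmel. The condition number of equivalence transformations that block diagonalize matrix pencils. *SIAM J. Numer. Anal.*, 1983.
- [dSL08] V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 2008.
- [KM16] H. Kasai, B. Mishra. Low-rank tensor completion: a Riemannian manifold preconditioning approach. *ICML*, 2016.
- [LOV15] C. Lubich, I. Oseledets, B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.
- [LQY12] J. M. Landsberg, Y. Qi, K. Ye. On the geometry of tensor network states. *Quantum Inf. Comput.*, 2012.
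- [LRSV13] C. Lubich, T. Rohwedder, R. Schneider, B. Vandereycken. Dynamical approximation by hierarchical Tucker and tensor-train tensors. *SIAM J. Matrix Anal. Appl.*, 2013.
- [MB94] B. Mitchell, D. Burdick. Slowly converging PARAFAC sequences: swamps and two-factor degeneracies. *J. Chemometrics*, 1994.
- [ORU18] I. Oseledets, M. Rakhuba, A. Uschmajew. Alternating least squares as moving subspace correction. *SIAM J. Numer. Anal.*, 2018.
- [QWZ25] Z. Qin, M. Wakin, Z. Zhu. A scalable factorization approach for high-order structured tensor recovery. arXiv:2506.16032.
- [TMC21] T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.
- [TMP+22] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, Y. Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. *JMLR*, 2022. arXiv:2104.14526.
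- [Usc12] A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2012.
- [Van16] N. Vannieuwenhoven. A condition number for the tensor rank decomposition. arXiv:1604.00052.
- [Wu25] T. Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696.
- [Xu92] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 1992.

## Appendix A: Preliminaries

### A.1 Understanding the gap

**A variational formula.** Let $S:\bigoplus_kT_k\to T$ be the summation map, and let $K=\ker S$. Since $H=SS^*$ on $T$,
$$\lambda(F)=\min_{(Z_k)\notin K}\frac{\|\sum_kZ_k\|^2}{\operatorname{dist}^2((Z_k),K)}. \tag{3}$$

**Resizing.** Suppose that $F$ is injective. By conciseness, each $\breve U_k$ has full column rank. Split
$$T_k=\big(\operatorname{col}U_k\otimes\operatorname{col}\breve U_k\big)\oplus\big((\operatorname{col}U_k)^\perp\otimes\operatorname{col}\breve U_k\big).$$
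The first summands lie in $\bigotimes_k\operatorname{col}U_k$. The second summands are orthogonal to that space and to each other, so $H$ is the identity on them. Therefore, mapping each $\operatorname{col}U_k$ isometrically into another ambient space preserves both $\kappa$ and $\min(\lambda,1)$.

**The kernel.** An element of $K$ has no component in the second summands. Its $k$th entry thus equals $(U_1,\dots,U_d)\cdot(A_k\mathcal C)$ for some $A_k$. Injectivity gives
$$K=\Big\{\big((U_1,\dots,U_d)\cdot(A_k\mathcal C)\big)_k:\ A\in\mathfrak g(\mathcal C)\Big\}. \tag{4}$$

### A.2 Proof of Lemma 1

Elements of $T$ satisfy the rank bounds in (2). For the two lower bounds, equip $T$ with the inner product $\langle\mathcal A\cdot,\mathcal A\cdot\rangle$. Let $\Pi_k'$ and $\lambda'$ be the resulting projectors and gap. By (2) and (3), $\lambda'\le3\lambda$.

If the halving time is $t$, let $F_0$ approach $F_\star$ along a line. This shows that the linearized $t$-step map on $T$ has norm at most $1/2$ in the Frobenius inner product. In the new inner product, its norm is at most $\sqrt3/2<7/8$.

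**Block methods.** Let $J_k$ be the derivative of $\mathcal X(F)$ in $U_k$ at $F_\star$. Since $\nabla\mathcal L(F_\star)=0$, the linearized step is $I-G$, where
$$G=\sum_kG_k,\qquad G_k=J_k\mathcal D_k(F_\star)J_k^*\mathcal A^*\mathcal A.$$
In the new inner product, each $G_k$ is self-adjoint and positive semidefinite, with range in $T_k$. The bound $\|(I-G)^t\|<1$ forces $G\preceq2I$. Hence $G_k\preceq2\Pi_k'$, and the least eigenvalue $g$ of $G$ is at most $2\lambda'\le6\lambda$. From $|1-g|^t\le7/8$ we get $tg\ge1/8$, so $t\ge1/(48\lambda)$.

**ALS.** Exact minimization over $U_k$ is the step with $\mathcal D_k=(J_k^*\mathcal A^*\mathcal AJ_k)^{-1}$, evaluated at the current point, and all other $\mathcal D_j$ zero. It linearizes to $I-\Pi_k'$.

Let $Z_0$ be a unit eigenvector for $\lambda'$, and put $Z_i=(I-\Pi'_{k_i})Z_{i-1}$ along $t$ sweeps. Telescoping gives $\sum_i\|\Pi'_{k_i}Z_{i-1}\|^2\le1$. By Cauchy–Schwarz,
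$$\tfrac18\le1-\langle Z_0,Z_{td}\rangle=\sum_{i=1}^{td}\langle\Pi'_{k_i}Z_0,\Pi'_{k_i}Z_{i-1}\rangle\le\sqrt{t\lambda'}.$$
Thus $t\ge1/(192\lambda)$.

**The upper bound.** By (4), the map $F\mapsto\mathcal X(F)$ has constant rank near $F_\star$. Every nearby $F_0$ can therefore be written as $F'+\Delta$, with $\mathcal X(F')=\mathcal X_\star$ and $\|\Delta\|=O(\|\mathcal X(F_0)-\mathcal X_\star\|)$. In this paragraph, implied constants may depend on $F_\star$ and $t$.

The point $F'$ is fixed by the smooth map (1). It has the same $H$ as $F_\star$, because $\operatorname{col}\breve U_k$ is the row space of $\mathcal M_k(\mathcal X_\star)$. Up to $O(\|\Delta\|^2)$, the initial error is some $Z\in T$ and the error after $t$ steps is $(I-H/d)^tZ$. For $t=\lceil d/\lambda\rceil$, the latter has norm at most $e^{-1}\|Z\|$. This gives the claim in a small enough neighborhood. ∎

## Appendix B: Proof for Forests (Theorem 1)

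**Step 1: the gap is at least one.** Root the tree, and number the vertices so that descendants precede ancestors. For $k<d$, cutting the edge above $k$ writes the corresponding matricization of $\mathcal X=\mathcal X(F)$ as $L_kR_k^\top$. Here $L_k$ is the contraction of the subtree at $k$, and $R_k$ is the contraction of the rest.

Let $P_k$ and $Q_k$ project onto $\operatorname{col}L_k$ and $\operatorname{col}R_k$, each acting on its own modes. Set $P_d=0$ and $Q_d=I$. Let $\bar P_k$ be the product of the $P_c$ over the children $c$ of $k$. The contraction structure gives the following relations.

- $\Pi_k=\bar P_kQ_k$.
- $P_k\preceq\bar P_k$, and all the $P_k$ commute.
- $Q_k\preceq Q_{\mathrm{parent}(k)}$.
- $Q_k\preceq P_j$ if the subtrees at $j$ and $k$ are disjoint.

The projectors $\Gamma_k=P_1\cdots P_{k-1}(I-P_k)$ are mutually orthogonal and sum to $I$. By the relations above, $\Gamma_k$ commutes with $Q_k$, and
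$$\Theta_k:=\Gamma_kQ_k=(\bar P_k-P_k)Q_k=\Pi_k-P_kQ_k .$$
Moreover, $P_kQ_k\preceq\Pi_{\mathrm{parent}(k)}$. Induction from the root shows that the ranges of the $\Theta_k$ span $T$. Its projector is therefore $P_T=\sum_k\Theta_k$, and
$$P_T\preceq H\preceq dP_T,\qquad I-P_T=\sum_{k<d}\Gamma_k(I-Q_k). \tag{5}$$

**Step 2: the linear term.** Put $\delta=1/(40d)$ and $D=\mathcal X-\mathcal X_\star$, and suppose that $\|D\|\le\delta\sigma$. Each $\mathcal M_e(\mathcal X)$ then has $\rho_e$ singular values of size at least $\sigma/2$. So all $L_k$, $R_k$ and $\breve U_k$ have full column rank, and (1) is well defined.

Let $M_\star$ and $M_D$ be the matricizations of $\mathcal X_\star$ and $D$ at the edge above $k$. Since $M_\star=M_\star M_\star^\dagger M_\star$,
$$(I-P_k)M_D(I-Q_k)=-(I-P_k)M_DM_\star^\dagger M_D(I-Q_k).$$
This matrix has norm at most $\|D\|^2/\sigma$. By (5), $\|(I-P_T)D\|^2\le d\delta^2\|D\|^2$. Also, $|1-\eta h|\le1-\eta$ for $h\in[1,d]$. Using $\eta\le2/3$, we obtain
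$$\|(I-\eta H)D\|\le\sqrt{(1-\eta)^2+2\eta d\delta^2}\,\|D\|\le(1-\eta+3\eta d\delta^2)\|D\|.$$

**Step 3: the perturbation terms.** For a nonempty set $I$ of vertices, let $Z_I$ be the tensor obtained by replacing $U_k$ with its increment for each $k\in I$. The new error is $D+\sum_IZ_I$, and $Z_{\{k\}}=-\eta\Pi_k\mathcal A^*\mathcal AD$. Polarizing the isometry assumption gives $\|\Pi_k(\mathcal A^*\mathcal AD-D)\|\le\delta\|D\|$. In particular, $\|Z_{\{k\}}\|\le2\eta\|D\|$.

If an edge $e$ separates $I$ into nonempty parts $I_1$ and $I_2$, with $I_1$ on the row side, then
$$\mathcal M_e(Z_I)=\mathcal M_e(Z_{I_1})\,\mathcal M_e(\mathcal X)^\dagger\,\mathcal M_e(Z_{I_2}).$$
This holds because $R^\top(LR^\top)^\dagger L$ is the identity when $L$ and $R$ have full column rank. By induction, $\|Z_I\|\le(2\eta\|D\|)^{|I|}(2/\sigma)^{|I|-1}$. With $s=4d\eta\|D\|/\sigma\le1$, it follows that
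$$\sum_{|I|\ge2}\|Z_I\|\le\tfrac\sigma2(e^s-1-s)\le\tfrac\sigma2s^2\le16d\eta\delta\|D\|.$$

The new error is thus at most $\big(1-\eta+\eta d(3\delta^2+17\delta)\big)\|D\|\le(1-\eta/2)\|D\|$. Induction on $t$ completes the proof. ∎

## Appendix C: Construction of Slow Targets

### C.1 Proof of Lemma 2

Fix $\pi$ and $B\in\mathfrak g(\pi\mathcal C)$ that violate Definition 3. The tuple $(B_k\pi\mathcal C)_k$ then has some distance $c_0>0$ from the subspace $\{(\pi(A_k\mathcal C))_k:A\in\mathfrak g(\mathcal C)\}$.

**Step 1: controlling the condition number.** Start with $U_k=\pi_k$. Append the rows of $\zeta I_{r_k}$ to every $U_k$, with $\zeta>0$ so small that the new tensor entries have total norm at most $\epsilon$. The factors are now injective.

Next, for $k=1,\dots,d$ in turn, append to $U_k$ the rows of
$$\epsilon(\breve U_k^\top\breve U_k)^{-1/2},$$
computed from the current factors. This adds $r_k$ orthogonal rows of norm $\epsilon$ to the mode-$k$ matricization. These rows remain a submatrix after all later steps.

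The final tensor $\mathcal X$ therefore satisfies $\sigma_{r_k}(\mathcal M_k(\mathcal X))\ge\epsilon$ for all $k$. It has the corner block $\pi\mathcal C$, and its other entries have squared norm at most $\epsilon^2(1+\sum_kr_k)$. Hence $\kappa(\mathcal X)=O(1/\epsilon)$.

**Step 2: controlling the gap.** Pad $B_k$ with zeros, and set $Z_k=B_k\mathcal X\in T_k$. The contributions of the corner block cancel in the sum, so $\|\sum_kZ_k\|=O(\epsilon)$.

The corner block of $Z_k$ is $B_k\pi\mathcal C$. By (4), an element of $K$ has corner blocks $\pi(A_k\mathcal C)$ for some $A\in\mathfrak g(\mathcal C)$. Thus $\operatorname{dist}((Z_k),K)\ge c_0$, and (3) gives $\lambda=O(\epsilon^2)$. ∎

### C.2 Proof of Lemma 4

First consider a determinant core alone, with form $f=\det$ on modes $1,\dots,m$. Write $\mathbb R^m=\mathbb R^3\oplus E$ and $\mathbb R^3=\mathbb R^2\oplus\mathbb Re$. Take a nondegenerate triangle $z_1,z_2,z_3\in\mathbb R^2$, with sides
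$$u_1=z_2-z_3,\qquad u_2=z_3-z_1,\qquad u_3=z_1-z_2 .$$
Define $Y_k=\operatorname{span}(u_k,e)\oplus E$ for $k\le3$, and $Y_k=E$ for $3<k\le m$. Let $P_k$ be the orthogonal projector onto $Y_k$, and take
$$U_k=P_k+\epsilon(I-P_k).$$
On the remaining modes, take $U_k=1$. Then $\|\mathcal X\|$ is bounded above and below by positive constants.

**Step 1: controlling the condition number.** Fix $k\le m$, and insert a vector $w$ into slot $k$ of $f$. Decompose every other slot $l$ as $Y_l\oplus Y_l^\perp$. Let $\Lambda_qw$ be the part of the resulting tensor in which exactly $q$ slots lie in the complements. We claim that
$$\ker\Lambda_0\subseteq E,\qquad\ker\Lambda_0\cap\ker\Lambda_1=0. \tag{6}$$

If $w\notin E$, any two of the three distinct planes $\operatorname{span}(u_l,e)$ supply one vector each to complete $w$ to a basis modulo $E$. The other $m-3$ slots can take a basis of $E$. Thus $\Lambda_0w\ne0$.

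If $0\ne w\in E$, two of the planes supply independent vectors in $\mathbb R^3$, and one unrestricted slot supplies a third. The other $m-4$ slots complete $w$ to a basis of $E$. This proves (6).

For $w=U_ky$, we have
$$\|\mathcal M_k(\mathcal X)^\top y\|^2\ge\|\Lambda_0w\|^2+\epsilon^2\|\Lambda_1w\|^2 .$$
Since $E\subseteq Y_k$, the first part of (6) bounds the right side below by $c\epsilon^2\|(I-P_k)y\|^2$. The second part bounds it below by $c\epsilon^2\|w\|^2\ge c\epsilon^2\|P_ky\|^2$. Hence $\kappa(\mathcal X)=O(1/\epsilon)$.

**Step 2: an approximate relation.** Let $N_k=z_ke^\top$ for $k\le3$, and define $Z_k\in T_k$ by
$$Z_k(x)=f(U_1x_1,\dots,N_kU_kx_k,\dots,U_mx_m).$$
Set $Z_k=0$ for $k>3$. On $\prod_lY_l$, write $x_l\equiv a_lu_l+b_le$ modulo $E$ for $l\le3$. The sum $\sum_kZ_k(x)$ is then the determinant of $x_4,\dots,x_m$ in $E$ times a polynomial in the $a_l,b_l$.

Only $a_1b_2b_3$ and its cyclic shifts can occur in this polynomial. The coefficient of $a_1b_2b_3$ is
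$$\det(u_1,z_2,e)+\det(u_1,e,z_3)=\det(u_1,z_2-z_3,e)=0,$$
and the other two vanish in the same way. So $\sum_kZ_k$ vanishes on $\prod_lY_l$, which gives $\|\sum_kZ_k\|=O(\epsilon)$.

**Step 3: no exact relation is nearby.** By (4), an element of $K$ is given on the first $m$ modes by the same formula, with matrices $N_k'$ such that $\sum_{k\le m}f(\dots,N_k'x_k,\dots)$ is a multiple of $f$. Setting $x_1=x_2=e$ shows that $(N_1'-N_2')e\in\mathbb Re$.

Suppose that this element agrees with $(Z_k)$ on $\prod_lY_l$. Then (6) gives $N_1'e\equiv z_1$ and $N_2'e\equiv z_2$ modulo $E$. This is impossible, because $z_1-z_2\notin\mathbb Re\oplus E$.

The restrictions to $\prod_lY_l$ do not depend on $\epsilon$. Hence $\operatorname{dist}((Z_k),K)\ge c>0$, and (3) gives $\lambda=O(\epsilon^2)$.

**Step 4: Kronecker products.** For the product with a concise core $\mathcal C'$, use the factors $U_k\otimes I$. The target is $\mathcal X\boxtimes\mathcal C'$. Singular values multiply, so its condition number is still $O(1/\epsilon)$.

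Its projectors are $\Pi_k\otimes\Pi_k^{\mathcal C'}$, and each $\Pi_k^{\mathcal C'}$ fixes $\mathcal C'$. Every eigenvector $Z$ of $H$ therefore gives an eigenvector $Z\boxtimes\mathcal C'$ with the same eigenvalue. ∎

## Appendix D: Proof of the Classification (Lemma 3)

We use the following standard facts. All Lie algebras and modules are real and finite-dimensional.

- **(F1)** Tensor products of semisimple modules are semisimple. A Lie algebra with a faithful semisimple module is reductive [Bou, I.6].
- **(F2)** For a split reductive algebra, a module generated by a highest weight vector is absolutely irreducible. The center acts on it by scalars, and it is a tensor product of absolutely irreducible modules of the simple ideals [Bou, VIII.6–7].
- **(F3)** If every weight of an irreducible module of a split semisimple algebra takes values in $\{0,\pm1\}$ on all coroots, then the weights form one Weyl orbit. For $\mathfrak{sl}_m$, the nontrivial such modules are $\bigwedge^p\mathbb R^m$ with $1\le p<m$ [Bou, VIII.7.3].
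- **(F4)** The simple roots in a connected part of a Dynkin diagram sum to a root [Bou, VI.1.6].

Write $V_k=\mathbb R^{r_k}$ and $\mathfrak g=\mathfrak g(\mathcal C)$. For covectors $x=(x_1,\dots,x_d)$, let $v_j(x)\in V_j$ be the contraction of $\mathcal C$ in all modes except $j$. Let $M_{jk}(x)\in V_j\otimes V_k$ be the contraction in all modes except $j$ and $k$, and let $E_{jk}(x)\subseteq V_j$ be its column space.

We also need one elementary fact.

- **(F5)** A nonzero tensor for which every $M_{jk}(x)$ has rank at most one is a product of vectors.

Indeed, its multilinear form satisfies $f\,\partial_a\partial_bf=\partial_af\,\partial_bf$ for directions $a,b$ in different modes. Near a point where $f>0$, the function $\log f$ is therefore a sum of single-mode functions. So $f$ is a product of linear forms there, and hence everywhere.

Finally, the lifting property has the following consequence.

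> **(P)** For every $x$, every $j\ne k$ and every endomorphism $B$ of $E_{jk}(x)$, some $A\in\mathfrak g$ satisfies $A_j|_{E_{jk}(x)}=B$ and $A_jM+MA_k^\top=0$, where $M=M_{jk}(x)$.

To see this, take $\pi_j=I$, $\pi_k=I$ and $\pi_l=x_l$ otherwise. Extend $B$ to an endomorphism $B_j$ of $V_j$. The columns of $B_jM$ lie in $\operatorname{col}M$, so $B_jM+MB_k^\top=0$ for some $B_k$. Set the other $B_l$ to zero and lift.

### D.1 The symmetry algebra is split and acts irreducibly

**Step 1: every nonzero $v_j(x)$ generates $V_j$.** Let $N\subseteq V_j$ be a submodule containing $v_j(x)\ne0$. By (P), it contains every $E_{jk}(x)$. It therefore contains $v_j(x')$ whenever $x'$ differs from $x$ in one slot.

For generic $x'$, we can change the slots of $x$ to those of $x'$ one at a time, with $v_j$ nonzero throughout. Indeed, each intermediate value is a polynomial in $x'$ that is nonzero at $x'=x$. Thus $v_j(x')\in N$ for generic $x'$. By conciseness, $N=V_j$.

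**Step 2: $\mathfrak g$ is reductive.** Choose irreducible submodules $Y_k\subseteq V_k^*$, and start with any $x$ such that $\mathcal C(x)\ne0$. By Step 1, $v_k(x)$ is not in the proper submodule $Y_k^\perp$. We can therefore replace $x_k$ by an element of $Y_k$ while keeping $\mathcal C(x)\ne0$. Do this for every $k$.

Contraction gives a module homomorphism $\bigotimes_{k\ne j}Y_k\to V_j$. Its image contains a nonzero $v_j(x)$, so it is onto. By (F1), each $V_j$ is semisimple and $\mathfrak g$ is reductive.

**Step 3: the weight components are products.** Let $\mathfrak a\subseteq\mathfrak g$ be maximal among abelian subalgebras whose elements are diagonalizable over $\mathbb R$. Let $\mathfrak z$ be its centralizer. Decompose $V_k=\bigoplus_\nu V_k^\nu$ into weight spaces, and write
$$\mathcal C=\sum_{\mu\in\Sigma}\mathcal C^\mu,\qquad0\ne\mathcal C^\mu\in\bigotimes_kV_k^{\mu_k}.$$
Every $\mu\in\Sigma$ satisfies $\sum_k\mu_k=0$. By conciseness, every weight of $V_k$ occurs as $\mu_k$ for some $\mu\in\Sigma$.

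We first claim that, for $A\in\mathfrak z$, all eigenvalues of $A_k$ on a given $V_k^\nu$ have the same real part. Let $A_k'$ act as $\operatorname{Re}\theta$ on the generalized $\theta$-eigenspace of $A_k$. The core has components only in products of generalized eigenspaces whose eigenvalues sum to zero, so $A'\in\mathfrak g$. Also, $A'$ is real diagonalizable and commutes with $\mathfrak a$. Maximality gives $A'\in\mathfrak a$, which proves the claim.

Fix $\mu\in\Sigma$, and take covectors $x_l$ supported on $V_l^{\mu_l}$. The matrix $M_{jk}(x)$ has total weight $\mu_j+\mu_k$, so its weight blocks occupy disjoint rows and columns. Hence $E_{jk}(x)=\bigoplus_\nu E^\nu$ with $E^\nu\subseteq V_j^\nu$. Here $E^{\mu_j}$ is the column space of the corresponding contraction of $\mathcal C^\mu$.

Suppose that $\dim E^{\mu_j}\ge2$. Choose $B$ preserving every $E^\nu$ and having two distinct real eigenvalues on $E^{\mu_j}$, and lift it by (P). The weight-zero component of the lift under $\operatorname{ad}\mathfrak a$ lies in $\mathfrak z$ and still restricts to $B$. This contradicts the claim. By (F5), we conclude that
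$$\mathcal C^\mu=u_1^\mu\otimes\cdots\otimes u_d^\mu .$$

**Step 4: splitness and irreducibility.** The algebra $\mathfrak z$ preserves weight spaces, so it annihilates each $\mathcal C^\mu$. Every $u_k^\mu$ is therefore a common real eigenvector of $\mathfrak z$. These vectors span $V_k$, so $\mathfrak z=\mathfrak a$ by maximality. Thus $\mathfrak a$ is a splitting Cartan subalgebra.

Each $u_k^\mu$ equals $v_k(x)$ for suitable weight covectors, since $\mu_k$ is determined by the other weights. Choose $\mu$ so that $\mu_k$ is highest in a generic ordering. Then $u_k^\mu$ is a highest weight vector, and it generates $V_k$ by Step 1. By (F2), $V_k$ is absolutely irreducible and
$$V_k=\bigotimes_{\mathfrak s}V_{k,\mathfrak s}, \tag{7}$$
where $\mathfrak s$ ranges over the simple ideals of $[\mathfrak g,\mathfrak g]$.

### D.2 Passing to faces

Fix $\mu\in\Sigma$ and a subspace $R\subseteq\mathfrak a^*$ spanned by roots. Put
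$$\mathfrak l=\mathfrak a\oplus\bigoplus_{\alpha\in R}\mathfrak g_\alpha,$$
where the sum is over roots. The associated *face* $\mathcal C'$ is the part of $\mathcal C$ whose weight in mode $k$ lies in $\mu_k+R$ for every $k$. We regard it as a concise tensor on its own column spaces $V_k'$, which contain the vectors $u_k^\mu$. A mode is *active* if $\dim V_k'>1$.

**Claim 1.** *The face $\mathcal C'$ has the lifting property, and $\mathfrak g'=\mathfrak g(\mathcal C')$ is the image of $\mathfrak l$.*

*Proof.* The algebra $\mathfrak l$ preserves weights modulo $R$. It therefore annihilates $\mathcal C'$ and preserves each $V_k'$.

Given maps $\pi_k'$ on $V_k'$, extend them to maps $\pi_k$ that vanish on all weights outside $\mu_k+R$. Then $\pi\mathcal C=\pi'\mathcal C'$, and a symmetry of this tensor lifts to some $A\in\mathfrak g$. If $\alpha\notin R$, applying an element of $\mathfrak g_\alpha$ in one mode of $\mathcal C$ gives a tensor of total weight $\alpha$, which $\pi$ annihilates. We may thus replace $A$ by its component in $\mathfrak l$. This proves the lifting property.

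Taking each $\pi_k'$ to be the identity, and using conciseness, shows that every symmetry of $\mathcal C'$ comes from $\mathfrak l$. ∎

Section D.1 therefore applies to every face. In particular, each $V_k'$ is absolutely irreducible under $[\mathfrak l,\mathfrak l]$.

**Claim 2.** *Suppose that $[\mathfrak l,\mathfrak l]\cong\mathfrak{sl}_\rho$ with $\rho\ge2$, and that some contraction $M_{jk}(x)$ of $\mathcal C'$ has rank at least $\rho$. Then only $j$ and $k$ are active, and both have dimension $\rho$.*

*Proof.* The rank bound holds for generic $x$. Let $M=M_{jk}(x)$ and $E=\operatorname{col}M$, and consider the subalgebra
$$\mathfrak h=\{A\in\mathfrak g':\ A_jM+MA_k^\top=0\}.$$
It preserves $E$ and maps onto $\mathfrak{gl}(E)$ by (P). So $[\mathfrak h,\mathfrak h]$ maps onto $\mathfrak{sl}(E)$. Since $\dim[\mathfrak g',\mathfrak g']\le\rho^2-1$, we obtain $\dim E=\rho$ and $[\mathfrak h,\mathfrak h]=[\mathfrak g',\mathfrak g']$.

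Thus $M$ is invariant under $[\mathfrak g',\mathfrak g']$. By irreducibility and Schur's lemma, $V_j'$ and $V_k'$ have dimension $\rho$, and $M$ is a multiple of a fixed invertible matrix $M_0$. Since this holds for generic $x$, we have $\mathcal C'=M_0\otimes\mathcal C''$ for some tensor $\mathcal C''$ on the other modes.

It follows that $\mathfrak g'$ contains a copy of $\mathfrak{sl}_\rho$ acting only on modes $j$ and $k$. By dimension, this copy is $[\mathfrak g',\mathfrak g']$. The other $V_l'$ are trivial and irreducible, hence one-dimensional. ∎

For $h\in\mathfrak a$, define $\tau(h)=(\mu_1(h),\dots,\mu_d(h))$. Let $h_\alpha$ be the coroot of $\alpha$, and consider the face with $R=\mathbb R\alpha$. By (F5), either it is a product of vectors or Claim 2 applies with $\rho=2$. Since $\sum_k\mu_k=0$, this gives
$$\tau(h_\alpha)=0\qquad\text{or}\qquad\tau(h_\alpha)=e_j-e_k\ \text{ for some }j\ne k. \tag{8}$$

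As $\mu\in\Sigma$ was arbitrary, every weight of every $V_k$ takes values in $\{0,\pm1\}$ on coroots. A weight vector on which $h_\alpha$ vanishes is therefore annihilated by $\mathfrak g_{\pm\alpha}$. Consequently, mode $k$ is active in a face exactly when $\mu_k(h_\alpha)\ne0$ for some root $\alpha\in R$. Likewise, $V_{k,\mathfrak s}$ is nontrivial exactly when $\mu_k(h_\alpha)\ne0$ for some root $\alpha$ of $\mathfrak s$.

### D.3 Simple ideals acting on three or more modes

Let $\mathfrak s$ act nontrivially on $m\ge3$ modes. We show that $\mathfrak s\cong\mathfrak{sl}_m$, with the standard module on each of those modes.

**Step 1: $\mathfrak s$ is simply laced.** Otherwise, choose $R$ so that $[\mathfrak l,\mathfrak l]$ has type $B_2$ or $G_2$. In both types there are independent coroots $a,b$ such that $b+a$ and $b-a$ are also coroots. By (8),
$$2\|\tau(a)\|^2+2\|\tau(b)\|^2=\|\tau(b+a)\|^2+\|\tau(b-a)\|^2\le4 .$$
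Hence $\tau(a)=0$ or $\tau(b)=0$, for every $\mu\in\Sigma$.

Choose $\mu$ with $\tau(a)\ne0$, which is possible because $\mathfrak g$ acts faithfully. The face then has exactly two active modes, so it is an invertible matrix. Thus $[\mathfrak g',\mathfrak g']\cong\mathfrak{sl}_\rho$ for some $\rho\ge2$. By Claim 1, this is a quotient of a simple algebra of type $B_2$ or $G_2$, a contradiction.

**Step 2: orienting the simple roots.** Fix $\mu\in\Sigma$ and a vector $\xi\in\mathbb R^d$ with distinct entries. Choose simple roots of $\mathfrak s$ for which $\sum_k\xi_k\mu_k$ is dominant.

Call a root *null* if $\tau(h_\alpha)=0$. Otherwise, assign it the arrow $j\to k$ given by (8). Along the arrow of a simple root, $\xi$ strictly decreases. Since $m\ge3$, at least two simple roots are not null. By Step 1, the map $\alpha\mapsto h_\alpha$ is linear on the roots of $\mathfrak s$.

**Step 3: no simple root is null.** Otherwise, there are adjacent simple roots $\gamma$ and $\alpha$, with $\gamma$ null and $\alpha$ not null. Among the other non-null simple roots, choose $\beta_0$ nearest to $\{\alpha,\gamma\}$ in the Dynkin diagram. Let $\beta$ be the sum of the simple roots on the path from $\beta_0$ to this pair, excluding the pair.

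By (F4), $\beta$ and $\alpha+\beta+\gamma$ are roots. The root $\beta$ has the same arrow as $\beta_0$. The arrows of $\alpha$ and $\beta$ cannot cancel, because $\xi$ decreases along both. By (8), they are therefore consecutive and involve exactly three modes.

The roots in $R=\operatorname{span}(\alpha,\beta,\gamma)$ form an irreducible simply laced system of rank three. Hence $[\mathfrak l,\mathfrak l]\cong\mathfrak{sl}_4$, and the face has three active modes. By (F3), they carry exterior powers of $\mathbb R^4$. An invariant exists only if the degrees sum to a multiple of four, so the degrees are $(1,1,2)$ or, dually, $(3,3,2)$.

In either case the invariant is unique up to scale, and its contractions along the six-dimensional mode are all the skew-symmetric $4\times4$ matrices. Some of these have rank four. Claim 2 then allows only two active modes, a contradiction.

**Step 4: identifying the modules.** Adjacent simple roots now have consecutive arrows. Let $\alpha$ have arrow $j\to k$, and let $\beta,\beta'$ be two of its neighbors. Their arrows cannot both leave $k$. If they did, the coroot of $\alpha+\beta+\beta'$ would have image
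$$e_j+e_k-e_l-e_{l'},\qquad\xi_l,\xi_{l'}<\xi_k<\xi_j,$$
contrary to (8). For the same reason, they cannot both enter $j$.

The Dynkin diagram is therefore a path, with arrows $k_1\to k_2\to\cdots\to k_m$. So $\mathfrak s\cong\mathfrak{sl}_m$, and $\mu_{k_i}$ restricts to the $i$th weight of the standard module. By (F3), each $V_{k_i,\mathfrak s}$ is the standard module.

### D.4 Completing the proof

By (7) and invariance,
$$\mathcal C\in\bigotimes_{\mathfrak s}\Big(\bigotimes_kV_{k,\mathfrak s}\Big)^{\mathfrak s}.$$
Each of these spaces of invariants is nonzero, so no ideal acts on just one mode. If $\mathfrak s$ acts on two modes, Schur's lemma shows that its invariants are spanned by a bond. If it acts on $m\ge3$ modes, Section D.3 shows that they are the $\mathfrak{sl}_m$-invariants of $(\mathbb R^m)^{\otimes m}$, which are spanned by the determinant. Hence $\mathcal C$ is a Kronecker product of bonds and determinant cores.

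Suppose finally that only bonds occur. Form a multigraph with one edge for each simple ideal. Every edge has size at least two. Assume that this multigraph has a cycle, possibly of length two, and let $j,k$ be consecutive vertices on it.

At each vertex of the cycle, list the two cycle edges first, and write
$$w_i=e_i\otimes e_i\otimes e_1\otimes\cdots\otimes e_1,\qquad i=1,2.$$
Set $x_l=w_1+w_2$ at the cycle vertices other than $j$ and $k$. Set $x_l=e_1\otimes\cdots\otimes e_1$ off the cycle. Taking $x_k=w_i$ gives $v_j(x)=w_i$, so $E_{jk}(x)$ contains both $w_1$ and $w_2$.

By (P), some $A\in\mathfrak g$ satisfies $A_jw_1=w_2$. By (7), however, $A_j$ is a scalar plus a sum of operators that each act on a single edge. It cannot change two edge indices at once. This contradiction shows that the graph is a forest. ∎
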